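# A Projection Proof of Consistency and Asymptotic Normality for Partition-Based Functional Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the asymptotic theory of Ashraf, Shah and Javed (2026) for functional ridge regression. Once the penalty is written as additional observations, the estimation error becomes an orthogonal projection. Its length gives the convergence rates. Its inner product with one weight vector gives asymptotic normality, through the central limit theorem for i.i.d. variables. The rate of the Functional Ridge Estimator and the normality theorem, including variance estimation, are obtained in full under weaker hypotheses. The weakening matters, because the original hypotheses cannot all hold together. For the two partitioned estimators, each rate assertion is either proved or shown by a counterexample to fail once the hypotheses are made consistent.

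## 1 Introduction

Functional linear regression explains a scalar outcome by one or more curves. With $p$ predictors collected in $z_i\in L^2[0,1]^p$, the model is
$$
y_i=\langle z_i,\beta\rangle+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
The coefficient $\beta$ is infinite-dimensional, and it is commonly estimated by splines under a roughness penalty. Cardot, Ferraty and Sarda (2003) and Crambes, Kneip and Sarda (2009) derived prediction rates for such estimators with a single predictor.

Ashraf, Shah and Javed (2026), henceforth ASJ, allow different penalties on a relevant block and a nuisance block of predictors. Their central results are the prediction rate $n^{-2s/(4s+1)}$ (their Theorem 1, with blockwise versions in Theorems 2 and 3) and a central limit theorem for linear functionals (their Theorem 4). The rate arguments use two lemmas whose proofs are omitted, spectral bounds for the penalty, and block matrix inversion. The normality argument adds two perturbation bounds for inverse matrices, operator-norm convergence of the Gram matrix, and a cited limit for the variance. We know of no other proof of these statements.

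We replace these steps by the single identity (2) below. The only result imported from spline theory is the existence of a local quasi-interpolant.

The ingredients are classical. Treating a ridge penalty as extra data goes back at least to Marquardt (1970). The projection bound for least squares is Theorem 11.1 of Györfi et al. (2002), and bounding the bias by the penalty of the target follows Craven and Wahba (1979). Crambes et al. (2009) also work first in the empirical seminorm. For inference, the closest antecedent is Newey's (1997) use of a Riesz representer for series estimators. Convergence of estimation weights to the representer is central in Hirshberg and Wager (2021), and Mostafaiy (2026) uses an estimated Riesz score with cross-fitting for a different estimator in model (1). Our contribution is to combine these ideas into one short proof of the ASJ theorems.

Section 2 defines the estimators, Section 3 states the conditions and results, and Section 4 concludes. Appendices A and B contain the entire proof. Appendix C contains the counterexamples and is not used in the proof.

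## 2 Model Specification and Methodology

The pairs $(z_i,\varepsilon_i)$ are independent copies of $(z,\varepsilon)$, and $p$ is fixed. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. As in condition (A6) of ASJ, the covariance operator and the prediction norm are defined by
$$
\langle f,\Gamma g\rangle=\mathbb E[\langle z,f\rangle\langle z,g\rangle],\qquad \|f\|_\Gamma^2=\langle f,\Gamma f\rangle .
$$
In $f=(f_1,f_2)$, the subscripts denote the relevant and nuisance blocks. The prediction norm of one block is computed by setting the other to zero.

Let $\mathcal S_K$ be the $K$-dimensional space of splines of degree $q$ with equispaced knots, equipped with an $L^2$-orthonormal basis. Put $d=pK$. Let $c_i\in\mathbb R^d$ contain the inner products of the components of $z_i$ with the basis functions, and let $Z=[Z_1\mid Z_2]$ have rows $c_i^\top$. As in the proofs of ASJ, these inner products are treated as observed. Set
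$$
G=\mathbb E[cc^\top],\qquad G^\circ=\operatorname{diag}(G_{11},G_{22}),\qquad G_n=Z^\top Z/n .
$$
A spline $f$ with coefficient vector $b$ satisfies $b^\top Gb=\|f\|_\Gamma^2$ and $b^\top G^\circ b=\|f_1\|_\Gamma^2+\|f_2\|_\Gamma^2$.

Let $J(f)=\|f^{(m)}\|^2$, and define the positive semidefinite matrix $P$ by $b^\top Pb=\lambda_1J(f_1)+\lambda_2J(f_2)$. The *Functional Ridge Full Model* (FRFM) estimator $\hat\beta$ is the spline whose coefficient vector $\hat b$ minimizes
$$
|y-Zb|^2+b^\top Pb .
$$
The *Functional Ridge Estimator* (FRE) is the case $\lambda_2=\lambda_1$. The *Functional Ridge Sub-Model* (FRSM) uses only $Z_1$, with penalty $\lambda_3J$.

For any spline $\beta^*$ with coefficient vector $b^*$, put $r_i=\langle z_i,\beta-\beta^*\rangle$ and
$$
X=\begin{pmatrix}Z\\ P^{1/2}\end{pmatrix},\qquad
u=\begin{pmatrix}r\\ -P^{1/2}b^*\end{pmatrix},\qquad
e=\begin{pmatrix}(\varepsilon_i)_{i\le n}\\ 0\end{pmatrix}.
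$$
The criterion equals $|u+e-X(b-b^*)|^2$. If $\Pi$ denotes the orthogonal projection onto the column space of $X$, it follows that
$$
X(\hat b-b^*)=\Pi(u+e). \tag{2}
$$

## 3 Theoretical Properties of the Functional Ridge Estimators

### 3.1 Regularity conditions

**(C1) Smoothness.** Each component of $\beta$ lies in the Hölder class $\mathcal C^s$, where $s>0$ and $m\le s\le q$. Moreover, $K\to\infty$.

**(C2) Predictors.** $\|z\|\le C_0$ almost surely, and $\Gamma$ is injective.

**(C3) Errors.** $\mathbb E(\varepsilon\mid z)=0$ and $\mathbb E(\varepsilon^2\mid z)\le\sigma^2$.

**(C4) Design.** The least $\kappa_n\in[0,\infty]$ for which $G\preceq\kappa_nG_n$ and $G^\circ\preceq\kappa_nG_n$ satisfies $\kappa_n=O_P(1)$.

We work on the event $\kappa_n<\infty$. Its probability tends to one, and on it $X^\top X\succeq nG_n$ is invertible.

These conditions follow from those of ASJ. Conditions (C1)–(C3) are contained in their (A1)–(A6). Their (A7) bounds the eigenvalues of $G_n$ away from zero and infinity. This gives (C4), because $\kappa_n\le\|\Gamma\|_{\rm op}/\lambda_{\min}(G_n)$.

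**Remark 1.** Replacing (A7) is necessary for the theory to have content. Under the boundedness assumption (A3) of ASJ, Bessel's inequality gives
$$
\lambda_{\min}(G_n)\le \operatorname{tr}(G_n)/d\le C_0^2/d\to0,
$$
which contradicts (A7). Read literally, all four original theorems therefore hold vacuously. Our proof makes no use of this contradiction. Condition (C4) does not depend on the spline basis, and Appendix C gives bounded Lipschitz predictors that satisfy it whenever $K=o(\sqrt n)$.

### 3.2 Asymptotic Consistency

In this subsection we assume (C1)–(C4) and use the tuning of ASJ:
$$
\rho_n=n^{-2s/(4s+1)},\qquad K\asymp n^{1/(4s+1)},\qquad \lambda_1\asymp\lambda_3\asymp\rho_n .
$$
The theorems are numbered as in their paper.

**Theorem 1 (Convergence rate of FRE).**
$$
\mathbb E\big[\|\hat\beta_{\rm FRE}-\beta\|_\Gamma^2\mid Z\big]=O_P(\rho_n).
$$

**Theorem 2 (Convergence rate of FRSM).** *If $\beta_2=0$, or more generally if $\Gamma_{12}\beta_2=0$, then*
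$$
\mathbb E\big[\|\hat\beta_{1,\rm FRSM}-\beta_1\|_\Gamma^2\mid Z_1\big]=O_P(\rho_n).
$$

**Theorem 3 (Convergence rates of FRFM).** *Let $\lambda_2\to\infty$. Then*
$$
\mathbb E\big[\|\hat\beta_{2,\rm FRFM}-\beta_2\|_\Gamma^2\mid Z\big]
=O_P\Big(\frac K{\lambda_2n}+K^{-2s}+\lambda_2^2K^{2(m-s)}\Big).
$$
*If $\beta_2=0$ or $\lambda_2=O(n\rho_n)$, then also*
$$
\mathbb E\big[\|\hat\beta_{j,\rm FRFM}-\beta_j\|_\Gamma^2\mid Z\big]=O_P(\rho_n),\qquad j=1,2.
$$

**Remark 2.** Theorem 1 has the full conclusion of the original. Theorems 2 and 3 omit the following assertions of ASJ:

- (a) the rate for $\beta_1$ with no restriction on $\beta_2$ or on the growth of $\lambda_2$;
- (b) the nuisance rate $O_P(K/(\lambda_2n))$ when $\beta_2=0$;
- (c) the nuisance rate $O_P(n^{-1})$ when $\beta_2=0$ and $\lambda_2\asymp n$.

Appendix C shows that all three are false under (C1)–(C4), even for designs that satisfy (A7) after a change of spline basis. The restriction in Theorem 3 covers both cases worked out in the original proof, namely $\beta_2=0$ and $\lambda_2\asymp n^{2s/(4s+1)}$.

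### 3.3 Asymptotic Normality

Fix $x\in L^2[0,1]^p$. Let $w\in\mathbb R^d$ contain its inner products with the basis functions, so that $\langle x,\hat\beta\rangle=w^\top\hat b$. Write $(\gamma_k,v_k)$ for the eigenpairs of $\Gamma$. As in ASJ, we consider directions for which
$$
\tau^2=\langle\Gamma^{-1}x,x\rangle=\sum_k\gamma_k^{-1}\langle x,v_k\rangle^2<\infty .
$$
Define
$$
M_n=G_n+P/n,\qquad V_n=M_n^{-1}G_nM_n^{-1},
$$
$$
S_n=Z(Z^\top Z+P)^{-1}Z^\top,\qquad
\hat\sigma_n^2=\frac{|y-Z\hat b|^2}{n-\operatorname{tr}S_n}.
$$

**Theorem 4 (Asymptotic normality).** *Assume (C1)–(C4) with $\sigma^2=\mathbb E\varepsilon^2$, and suppose that*
$$
K=o(n),\qquad nK^{-2s}\to0,\qquad \lambda_1,\lambda_2\to0. \tag{U}
$$
*Then, for FRE and FRFM,*
$$
\sqrt n\,\langle x,\hat\beta-\beta\rangle\xrightarrow{d}\mathcal N(0,\sigma^2\tau^2),\qquad
w^\top V_nw\xrightarrow{P}\tau^2,\qquad \hat\sigma_n^2\xrightarrow{P}\sigma^2,
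$$
*and $\operatorname{tr}S_n\le pK$. In particular, $\hat\sigma_n^2\,w^\top V_nw/(\sigma^2\tau^2)\xrightarrow{P}1$ whenever $\sigma^2\tau^2>0$.*

**Remark 3.** The conditions (U1)–(U4) of ASJ require $K=o(\sqrt n)$, $\lambda_j=o(n^{-1/2}K^{1-2m})$ and $K^{-s}=o(n^{-1/2})$, and so imply (U). The convention $\sigma^2=\mathbb E\varepsilon^2$ is also theirs. Together with (C3), it forces $\mathbb E(\varepsilon^2\mid z)=\sigma^2$. No fourth moment of $\varepsilon$ is needed. When $\beta_2=0$, applying the theorem to the first block covers FRSM.

## 4 Conclusions

Estimation and inference for partition-based functional ridge regression both follow from the projection identity (2). Approximation error and penalty bias form one vector, which a projection cannot lengthen. The noise contributes at most $\sigma^2$ per dimension. The design enters only through a one-sided comparison of Gram matrices, which is compatible with the decaying spectrum of a covariance operator. The counterexamples show the limits of differential penalization: a heavy nuisance penalty can bias the relevant block, and it does not shrink the null space of the penalty.

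# Appendix

## A Proof of Theorems 1–3

### A.1 Preliminary lemmas

We use the following standard fact (de Boor, 1968; Schumaker, 2007, Section 6.4). There is a linear map $Q:C[0,1]\to\mathcal S_K$ that fixes polynomials of degree at most $q$ and satisfies $\sup_I|Qf|\le C_q\sup_{I'}|f|$ on every knot interval $I$. Here $I'$ consists of the points of $[0,1]$ within distance $C_q/K$ of $I$.

**Lemma 1 (Spline approximation).** *If $f\in\mathcal C^s$ and $m\le s\le q$, then $\|f-Qf\|_\infty=O(K^{-s})$ and $J(Qf)=O(1)$.*

*Proof.* Let $T$ be the Taylor polynomial of $f$ at a point of $I$, so that $f-T=O(K^{-s})$ on $I'$. On $I$, the polynomial $Qf-T=Q(f-T)$ is then $O(K^{-s})$, which gives the first claim. Rescale $I$ to unit length and use the equivalence of norms on polynomials of degree at most $q$. This shows that $(Qf-T)^{(m)}=O(K^{m-s})=O(1)$ on $I$. Finally, $T^{(m)}$ is bounded, and all these bounds are uniform in $I$. ∎

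From now on, take $\beta^*=Q\beta$ componentwise in (2).

**Lemma 2 (Risk bound).** *Assume (C1)–(C4), and put $\Lambda=\lambda_1+\lambda_2\mathbf 1\{\beta_2\ne0\}$. For all $\lambda_1,\lambda_2\ge0$,*
$$
|u|^2\le C(nK^{-2s}+\Lambda),\qquad \mathbb E\big[|\Pi e|^2\mid Z\big]\le\sigma^2d. \tag{3}
$$
*The expectations given $Z$ of $\|\hat\beta-\beta\|_\Gamma^2$, $\|\hat\beta_1-\beta_1\|_\Gamma^2$ and $\|\hat\beta_2-\beta_2\|_\Gamma^2$ are all*
$$
O_P\Big(K^{-2s}+\frac{K+\Lambda}n\Big). \tag{4}
$$

*Proof.* We have $|u|^2=|r|^2+\lambda_1J(Q\beta_1)+\lambda_2J(Q\beta_2)$, so Lemma 1 and (C2) give the first bound in (3). The second holds because $\mathbb E[ee^\top\mid Z]\preceq\sigma^2I$ and $\operatorname{tr}\Pi\le d$. For $H=G$ or $H=G^\circ$, condition (C4) and identity (2) give
$$
(\hat b-b^*)^\top H(\hat b-b^*)\le\frac{\kappa_n}n|X(\hat b-b^*)|^2\le\frac{2\kappa_n}n\big(|u|^2+|\Pi e|^2\big).
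$$
Take conditional expectations. The squared prediction norms of $\beta^*-\beta$ and of its blocks are $O(K^{-2s})$, so (4) follows from the triangle inequality. ∎

We also record a variance bound. If $\omega$ is a function of $z$ with $|\omega|\le B$, independence gives
$$
\mathbb E\Big|G^{-1/2}\Big(\frac1n\sum_i\omega_ic_i-\mathbb E[\omega c]\Big)\Big|^2
\le\frac{B^2}n\,\mathbb E[c^\top G^{-1}c]=\frac{B^2d}n. \tag{5}
$$

### A.2 Proof of Theorem 1

In (4) we have $K^{-2s}\asymp\rho_n$, $K/n\asymp\rho_n^2$ and $\Lambda/n=o(\rho_n)$. ∎

### A.3 Proof of Theorem 2

Apply Lemma 2 to the first block alone. Its constant in (C4) is a function of $Z_1$ and is at most $\kappa_n$. This settles the case $\beta_2=0$.

If only $\Gamma_{12}\beta_2=0$, the bounded variables $\omega_i=\langle z_i,(0,\beta_2)\rangle$ add a term $\Pi(\omega_1,\dots,\omega_n,0)^\top$ to (2). Let $X$, $\Pi$, $G$, $c$ and $\kappa_n$ now refer to the first block. Since $n(X^\top X)^{-1}\preceq\kappa_nG^{-1}$, the squared length of this term is at most $\kappa_nn^{-1}|G^{-1/2}\sum_i\omega_ic_i|^2$. Here $\mathbb E[\omega c]=0$. By (5) and Markov's inequality, the expectation of this bound given $Z_1$ is $O_P(d)$. Thus (4) is unchanged. ∎

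### A.4 Proof of Theorem 3

By (4), both block risks are $O_P(K^{-2s}+\lambda_2\mathbf 1\{\beta_2\neq0\}/n)$. This gives the second assertion. The first follows because $n^{-1}=O(K^{-2s})$ and, for large $n$, $\lambda_2\le\lambda_2^2K^{2m}$. ∎

## B Proof of Asymptotic Normality

The orthogonal series
$$
\xi=\sum_k\gamma_k^{-1}\langle x,v_k\rangle\langle z,v_k\rangle
$$
converges in mean square. It satisfies $\mathbb E\xi^2=\tau^2$ and $\mathbb E[\xi\langle z,f\rangle]=\langle x,f\rangle$ for every $f$. In particular, $w=\mathbb E[\xi c]$. Define two vectors in $\mathbb R^{n+d}$:
$$
a=\sqrt n\,X(X^\top X)^{-1}w,\qquad a^\circ=n^{-1/2}(\xi_1,\dots,\xi_n,0)^\top .
$$

**Step 1: $|a-a^\circ|\to0$ in probability.** Fix $\eta>0$. By truncating the series and using the density of smooth functions in $L^2$, choose a smooth $g$ with $\mathbb E(\xi-\langle z,g\rangle)^2<\eta^2$. Put
$$
\omega=\langle z,Qg\rangle,\qquad a'=n^{-1/2}(\omega_1,\dots,\omega_n,0)^\top .
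$$
By Lemma 1, $\omega$ is bounded uniformly in $n$, and for large $n$,
$$
\mathbb E|a^\circ-a'|^2=\mathbb E(\xi-\omega)^2\le\eta^2 .
$$
If $h$ is the coefficient vector of $Qg$, Lemma 1 also gives
$$
|a'-\Pi a'|^2\le|a'-n^{-1/2}Xh|^2=h^\top Ph/n\to0 .
$$
Finally, $a-\Pi a'=\sqrt n\,X(X^\top X)^{-1}\Delta$, where $\Delta=w-n^{-1}\sum_i\omega_ic_i$. Therefore
$$
|a-\Pi a'|^2=n\Delta^\top(X^\top X)^{-1}\Delta\le\kappa_n|G^{-1/2}\Delta|^2 .
$$
The mean of $G^{-1/2}\Delta$ is $\mathbb E[(\xi-\omega)G^{-1/2}c]$. The coordinates of $G^{-1/2}c$ are orthonormal random variables, so this mean has length at most $\eta$ by Bessel's inequality. The total variance of $G^{-1/2}\Delta$ is $O(d/n)=o(1)$ by (5).

Adding the three distances, we obtain for every $L>0$
$$
\limsup_n\mathbb E\big[|a-a^\circ|\,\mathbf 1\{\kappa_n\le L\}\big]\le(1+\sqrt L)\,\eta .
$$
Since $\eta$ is arbitrary and $\kappa_n=O_P(1)$, the claim follows. The law of large numbers gives $|a^\circ|^2\to\tau^2$, so also $|a|=O_P(1)$.

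**Step 2: the limit law.** By (2), Lemma 1 and (U),
$$
\sqrt n\,\langle x,\hat\beta-\beta\rangle=a^\top X(\hat b-b^*)+o(1)=a^\top u+a^\top e+o(1).
$$
By (3) and (U), $|u|\to0$, and hence $a^\top u=o_P(1)$. Given the curves $z_1,\dots,z_n$, the variable $(a-a^\circ)^\top e$ has second moment at most $\sigma^2|a-a^\circ|^2=o_P(1)$. Consequently,
$$
\sqrt n\,\langle x,\hat\beta-\beta\rangle=n^{-1/2}\sum_{i=1}^n\xi_i\varepsilon_i+o_P(1).
$$
The summands are i.i.d. with mean zero and variance $\sigma^2\tau^2$, and their law does not depend on $n$. The classical central limit theorem gives the stated limit.

**Step 3: the variance estimator.** The number $w^\top V_nw$ is the squared length of the first $n$ coordinates of $a$. By Step 1, it tends to $\tau^2$ in probability.

By (2), the residual $y-Z\hat b$ consists of the first $n$ coordinates of $(I-\Pi)(u+e)$. Its distance from $(\varepsilon_i)_{i\le n}$ is at most $|u|+|\Pi e|$, which is $o_P(\sqrt n)$ by (3). The matrix $S_n$ is the upper left block of $\Pi$, so $0\le\operatorname{tr}S_n\le d=o(n)$. The law of large numbers now gives $\hat\sigma_n^2\to\sigma^2$ in probability. ∎

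## C Admissible Designs and Counterexamples

### C.1 Designs satisfying the conditions

Let $\phi_0=1$ and $\phi_k(t)=\sqrt2\cos(\pi kt)$ for $k\geq1$. With independent symmetric signs $U_k$, put
$$
W=\sum_{k\ge0}(k+1)^{-3}U_k\phi_k,\qquad (f,f')_W=\mathbb E[\langle W,f\rangle\langle W,f'\rangle],
$$
and write $|\cdot|_W$ for the associated norm. Let $W'$ be an independent copy of $W$. For fixed $g\in L^2[0,1]$ and $h\in\{\phi_0,\phi_1\}$, take $p=2$ and
$$
z=(W,\;W'+\langle W,g\rangle h).
$$
The paths are uniformly bounded and Lipschitz. Since $|\langle h,f_2\rangle|\le8|f_2|_W$,
$$
\|f\|_\Gamma^2=|f_1+\langle h,f_2\rangle g|_W^2+|f_2|_W^2\asymp|f_1|_W^2+|f_2|_W^2 . \tag{6}
$$

Write $\langle f,f'\rangle_\Gamma=\langle f,\Gamma f'\rangle$ and $\langle f,f'\rangle_n=n^{-1}\sum_i\langle z_i,f\rangle\langle z_i,f'\rangle$. Each $\langle z,f\rangle$ is a weighted sum of independent signs, so $\mathbb E\langle z,f\rangle^4\le3\|f\|_\Gamma^4$. In a $\Gamma$-orthonormal basis of $\mathcal S_K^2+\mathbb R\beta$, every entry of the empirical Gram matrix therefore has variance at most $3/n$. Summing over the entries gives, uniformly on that space,
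$$
|\langle f,f'\rangle_n-\langle f,f'\rangle_\Gamma|\le O_P(K/\sqrt n)\,\|f\|_\Gamma\|f'\|_\Gamma . \tag{7}
$$
For $K=o(\sqrt n)$, relations (6) and (7) imply (C4). They also imply the eigenvalue condition (A7) of ASJ if the spline basis is taken orthonormal for $(\cdot,\cdot)_W$. This change of basis does not alter the estimators.

### C.2 Failure of the assertions in Remark 2

Take $m=1$, $s=q=8$, independent standard normal errors, and the tuning of Section 3.2. Let $\bar\beta=\mathbb E[\hat\beta\mid z_1,\dots,z_n]$, which is the fit to noiseless data. By the conditional Jensen and Markov inequalities, an $O_P$ bound for a conditional block risk implies the same bound for $\|\bar\beta_j-\beta_j\|_\Gamma^2$.

Writing $J(\cdot,\cdot)$ for the bilinear form of $J$, the normal equations are
$$
\langle t,\bar\beta-\beta\rangle_n+n^{-1}\{\lambda_1J(t_1,\bar\beta_1)+\lambda_2J(t_2,\bar\beta_2)\}=0,\qquad t\in\mathcal S_K^2. \tag{8}
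$$
For FRSM they hold with $\bar\beta_2=t_2=0$ and with $\lambda_3$ in place of $\lambda_1$.

**(a) The relevant block can be inconsistent.** Let $g=\phi_0$, $h=\phi_1$ and $\beta=(0,\phi_1)$. Consider FRSM, or FRFM with $\lambda_2/n\to\infty$. Comparison with the zero function gives
$$
\|\bar\beta-\beta\|_n^2+\lambda_2J(\bar\beta_2)/n\le\|\beta\|_n^2=O(1).
$$
Thus $\|\bar\beta-\beta\|_\Gamma=O_P(1)$ by (7), and $\langle\phi_1,\bar\beta_2\rangle\to0$ by the Poincaré inequality. Taking $t=(\phi_0,0)$ in (8) and using (7),
$$
o_P(1)=\langle t,\bar\beta-\beta\rangle_\Gamma=\langle\phi_0,\bar\beta_1\rangle+\langle\phi_1,\bar\beta_2\rangle-1 .
$$
Hence $\|\bar\beta_1-\beta_1\|_\Gamma\ge|\langle\phi_0,\bar\beta_1\rangle|\to1$ in probability.

**(b) The nuisance risk can be at least $1/n$.** Let $g=0$ and $\beta=0$. Write $\langle\phi_0,\hat\beta_2\rangle=\ell^\top y$, where $\ell$ is a function of $Z$. The responses $y_i=\langle z_i,(0,\phi_0)\rangle=\pm1$ would be fitted exactly, with no penalty, by $(0,\phi_0)$. Hence $1\le\sqrt n\,|\ell|$, and
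$$
\mathbb E\big[\|\hat\beta_2\|_\Gamma^2\mid Z\big]\ge|\ell|^2\ge1/n .
$$
This is not $O_P(K/(\lambda_2n))$ when $\lambda_2/K\to\infty$.

**(c) The nuisance risk need not be $O_P(1/n)$.** Let $h=\phi_0$, $\beta_2=0$ and $\lambda_2=n$. We choose $g$ and $\beta_1$ so that the approximation error of the first block passes into the second. Let $T_ng$ minimize $|g-f|_W^2+\lambda_1J(f)/n$ over $f\in\mathcal S_K$. On $L^2[0,1]\times C^8[0,1]$, define the bounded bilinear forms
$$
B_n(g,\beta_1)=\sqrt n\,(g-T_ng,\beta_1)_W .
$$
By counting dimensions, some $f\in\operatorname{span}(\phi_0,\dots,\phi_K)$ with $\|f\|=1$ is $(\cdot,\cdot)_W$-orthogonal to $\mathcal S_K$. It satisfies
$$
T_nf=0,\qquad |f|_W^2\ge(K+1)^{-6},\qquad \|f\|_{C^8}=O(K^{17/2}).
$$
Since $\sqrt n\asymp K^{33/2}$, we obtain $\|B_n\|\gtrsim K^2$. The uniform boundedness principle, applied in each variable, yields fixed $g$ and $\beta_1$ for which $B_n(g,\beta_1)$ is unbounded.

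Use this pair in the model, and put $t=(-T_ng,\phi_0)$. Then $\|t\|_\Gamma^2\le|g|_W^2+1$. By (8) and the normal equations for $T_ng$,
$$
\langle t,\bar\beta-\beta\rangle_n=\lambda_1J(T_ng,\bar\beta_1)/n=(g-T_ng,\bar\beta_1)_W=\langle t,(\bar\beta_1,0)\rangle_\Gamma .
$$
Lemma 2 gives $\|\bar\beta-\beta\|_\Gamma=O_P(K^{-8})$. By (7), the left side therefore equals $\langle t,\bar\beta-\beta\rangle_\Gamma+o_P(n^{-1/2})$. Rearranging,
$$
\sqrt n\,\langle t,(0,\bar\beta_2)\rangle_\Gamma=\sqrt n\,\langle t,\beta\rangle_\Gamma+o_P(1)=B_n(g,\beta_1)+o_P(1).
$$
Hence $n\|\bar\beta_2\|_\Gamma^2$ is not bounded in probability. ∎
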